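\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,stmaryrd}

\newcommand{\EL}{\mathcal{EL}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\Efact}{\calE_{\mathrm{fact}}}
\newcommand{\Efoil}{\calE_{\mathrm{foil}}}
\newcommand{\Etrue}{\calE_{\mathrm{foil}+}}
\newcommand{\Emiss}{\calE_{\mathrm{foil}-}}

\begin{document}
\title{Small Contrastive Explanations in $\EL$: A Direct Proof of
NP-Completeness for Hypotheses of Polynomial Length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Small Contrastive Explanations in $\EL$}
\institute{}
\maketitle

\begin{abstract}
A contrastive explanation says why a knowledge base entails a fact $C(x)$
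but not a foil $D(x)$. Mahmood, Sharma, Ngonga Ngomo and Tiwari state that,
in the description logic $\EL$, it is $\NP$-complete to decide whether there
is such an explanation of size, or of divergence, at most $n$. We give a
short proof that handles both measures at once. Membership follows by
applying one deletion test three times, and hardness by writing down a
Set Cover instance with one axiom per set. Like the original argument, our
upper bound assumes that abductive hypotheses have polynomial length, which
is automatic if they contain no complex concepts. We show separately that
this assumption cannot be dropped unless $\NP=\PSPACE$: with arbitrary $\EL$
concepts in hypotheses, the problem is $\PSPACE$-hard already for $n=3$.

\keywords{Description logic \and Contrastive explanations \and Abduction
\and Computational complexity}
\end{abstract}

\section{Introduction}

Description logics (DLs) come with two classical explanation services.
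A justification isolates the axioms of a knowledge base (KB) that produce an
entailment, and an abductive hypothesis supplies assertions that would
produce a missing one. Building on Lipton~\cite{Lipton90}, Mahmood et
al.~\cite{MSNT26} combine the two into \emph{contrastive explanations} (CEs),
which record how the reasons for a fact differ from the possible reasons for
a foil. Their main complexity result~\cite[Theorem~1]{MSNT26} is that
deciding the existence of a small CE for a concept foil is $\NP$-complete in
$\EL$. The following example shows where the difficulty comes from.

\begin{example}\label{ex:intro}
A company hires anyone who has every skill on a given list. Dana has
completed a programme of several courses, each certifying some of these
skills. She asks why she was hired rather than offered a fellowship, about
which the KB has no rules. A shortest answer has to name as few courses as
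possible that together cover the list.
\end{example}

Turning this example into a reduction proves hardness directly. Our
contributions are the following.
\begin{itemize}
\item We prove $\NP$-completeness for size and divergence with one verifier
and one reduction (Theorem~\ref{thm:main}). The only outside results used
are the tractability of $\EL$ and the $\NP$-hardness of Set Cover. The
verifier also closes a gap in the original membership argument
(Remark~\ref{rem:gap}).
\item Our upper bound assumes that hypotheses have polynomial length. This is
not stated in~\cite[Theorem~1]{MSNT26}, but its proof relies on it. We show
that without the assumption the problem is $\PSPACE$-hard
(Proposition~\ref{prop:pspace}).
\end{itemize}

Sections~\ref{sec:prelim} and~\ref{sec:ce} recall the definitions.
Section~\ref{sec:main} contains the whole proof of the theorem.
Section~\ref{sec:unbounded}, on which that proof does not depend, treats
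unrestricted hypotheses, and Section~\ref{sec:conclusion} concludes.

\subsubsection{Related Works.}
The proof in~\cite{MSNT26} is the only earlier one that we know. For
membership it guesses entailing sets, argues in a separate claim that they
can be shrunk to justifications, and then modifies the procedure for
divergence. We guess the justifications themselves, so the last two steps
disappear. Checking minimality by single deletions is standard in axiom
pinpointing~\cite{BPS07,Penaloza20}.

For hardness, \cite{MSNT26} reduces from the existence of small
justifications, which Baader et al.~\cite[Theorem~3]{BPS07} proved
$\NP$-hard by a reduction from Hitting Set. Liberatore~\cite{Liberatore08}
has a similar encoding of Vertex Cover in Horn logic. Our reduction replaces
this chain of two reductions. It is a compressed form of those encodings, in
which conjunctions on right-hand sides make the axioms for single incidences
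unnecessary. The idea of using a fresh concept name as the foil is taken
from~\cite{MSNT26}.

Koopmann et al.~\cite{KMNT25} study a different notion of CE, which contrasts
two individuals. Complex concepts in hypotheses are analysed for
signature-based abduction in~\cite{Koopmann21}. Simulating automata by $\EL$
axioms, as we do in Section~\ref{sec:unbounded}, is a familiar technique from
lower bounds for ontology-mediated queries; see, e.g.,~\cite{BLW13}.

\section{Preliminaries}\label{sec:prelim}

$\EL$ concepts are built from concept names and $\top$ using $C\sqcap D$ and
$\exists r.C$, with the usual semantics. An \emph{axiom} is a general concept
inclusion (GCI) $C\sqsubseteq D$ or an \emph{assertion} $C(a)$ or $r(a,b)$.
An assertion is \emph{flat} if it is a role assertion or its concept is a
concept name. A KB is a finite set of axioms, and its \emph{signature}
consists of the concept, role and individual names in it. We write $|X|$ for
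the number of axioms in $X$, and speak of \emph{length} when counting
symbols. Entailment is monotone, and every $\EL$ KB is consistent. Whether an
$\EL$ KB entails a given concept assertion can be decided in polynomial
time~\cite{BBL05}.

\subsubsection*{Reasoning Problems.}
Let $\calK$ be an $\EL$ KB and $\alpha$ a concept assertion.

\begin{definition}[Justification, hypothesis]
A \emph{justification} for $\alpha$ in $\calK$ is a subset-minimal
$\calJ\subseteq\calK$ with $\calJ\models\alpha$. A \emph{hypothesis} for
$\alpha$ in $\calK$ is a subset-minimal set $\calH$ of assertions over the
signature of $\calK$ with $\calK\cup\calH\models\alpha$.
\end{definition}

An instance of \emph{Set Cover} consists of a finite set $U\neq\emptyset$, a
family $\calS$ of nonempty sets with union $U$, and a number $k\le|\calS|$.
It is $\NP$-complete to decide whether at most $k$ members of $\calS$
cover~$U$~\cite{Karp72}.

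\section{Contrastive Explanations for Concept Foils}\label{sec:ce}

We recall the notions of~\cite{MSNT26}. A \emph{contrastive question} (CQ)
with a concept foil is a pair $(P,Q)$ of assertions $P=C(x)$ and $Q=D(x)$
over the signature of $\calK$ such that $\calK\models P$ and
$\calK\not\models Q$.

Justifications are compared by a set difference $X\dagger Y$ that takes
renaming into account. Let $\alpha'$ result from $\alpha$ by renaming $C$ to
$D$. An axiom $\alpha\in X$ is kept in $X\dagger Y$ if neither $\alpha$ nor
$\alpha'$ lies in $Y$, and dropped if both do. Two details admit more than
one reading. If exactly one of $\alpha,\alpha'$ lies in $Y$, then
Definition~5 of~\cite{MSNT26} keeps $\alpha$, whereas Example~12 there drops
it. That example also reverses the renaming when $X$ belongs to the foil.
Our proofs hold for either choice on both points.

\begin{definition}[Contrastive explanation]\label{def:ce}
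Let $\calJ_P$ be a justification for $P$ in $\calK$, let $\calH$ be a
hypothesis for $Q$ in $\calK$, and let $\calJ_Q$ be a justification for $Q$
in $\calK\cup\calH$. They determine the CE
$\langle\Efact,\Etrue,\Emiss\rangle$, where
\[
\Efact=\calJ_P\dagger(\calJ_Q\cap\calK),\qquad
\Etrue=(\calJ_Q\cap\calK)\dagger\calJ_P,\qquad
\Emiss=\calJ_Q\setminus\calK .
\]
With $\Efoil=\Etrue\cup\Emiss$, its \emph{size} is $|\Efact\cup\Efoil|$ and
its \emph{divergence} is $|(\Efact\dagger\Efoil)\cup(\Efoil\dagger\Efact)|$.
\end{definition}

We omit the conflict set of~\cite{MSNT26}, which is always empty in $\EL$.

Call $\calJ_P$ and $\calJ_Q$ \emph{separated} if no axiom of either set that
mentions $C$ or $D$ occurs in the other, whether unchanged or renamed.
Renaming fixes all remaining axioms. For separated justifications, every
$\dagger$ in Definition~\ref{def:ce} is therefore an ordinary set difference,
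and both measures count the symmetric difference:
\begin{equation}\label{eq:sep}
\text{size}=\text{divergence}=|\calJ_P\mathbin{\triangle}\calJ_Q| .
\end{equation}

\paragraph{Admissible Hypotheses.}
The proof in~\cite{MSNT26} guesses a hypothesis in polynomial time while
counting only its assertions, so it presupposes a bound on their length. It
also treats $\{D(x)\}$ as the only hypothesis for a fresh name $D$, as is the
case for flat assertions. We make the assumption explicit.

\begin{definition}[Bounded class]
A class of \emph{admissible} sets of assertions, which may depend on $\calK$
and $(P,Q)$, is \emph{bounded} if admissibility is decidable in polynomial
time, admissible sets have length polynomial in that of $\calK$ and $(P,Q)$,
and $\{Q\}$ is admissible whenever $Q$ is flat.
\end{definition}

The sets of flat assertions over the signature of $\calK$ form a bounded
class, as there are only polynomially many such assertions. This remains true
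if we also allow assertions of the concepts that occur in $\calK$, $P$ or~$Q$.

\section{Complexity of Contrastive Explanations}

\subsection{Hypotheses of Polynomial Length}\label{sec:main}

\begin{theorem}\label{thm:main}
Let hypotheses be taken from a fixed bounded class, for instance the flat
ones. Given an $\EL$ KB $\calK$, a CQ $(P,Q)$ with a concept foil, and
$n\in\mathbb N$ in unary or binary, it is $\NP$-complete to decide whether
$(P,Q)$ has a CE in $\calK$ of size at most $n$. The same holds for
divergence.
\end{theorem}

\begin{proof}
\textbf{Membership:}
By monotonicity, a set $X$ is subset-minimal with $Y\cup X\models\alpha$ if
and only if
\[
Y\cup X\models\alpha\qquad\text{and}\qquad
Y\cup(X\setminus\{\beta\})\not\models\alpha\ \text{ for all }\beta\in X .
\]
This test takes $|X|+1$ entailment checks, hence polynomial time. Guess an
admissible set $\calH$ over the signature of $\calK$, and sets
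$\calJ_P\subseteq\calK$ and $\calJ_Q\subseteq\calK\cup\calH$. Apply the test
with $(X,Y,\alpha)$ equal to
\[
(\calJ_P,\emptyset,P),\qquad(\calH,\calK,Q),\qquad(\calJ_Q,\emptyset,Q).
\]
The guesses that pass are exactly the triples in Definition~\ref{def:ce}.
For such a guess, compute the CE and accept if its size (respectively,
divergence) is at most~$n$.

\smallskip\noindent\textbf{Hardness:}
Let $(U,\calS,k)$ be an instance of Set Cover. Regard the elements of $U$ as
concept names, take three further names $A,C,D$, and put $P=C(x)$, $Q=D(x)$
and
\[\textstyle
\calK=\{\,A(x),\ \ \bigsqcap U\sqsubseteq C,\ \ D\sqsubseteq D\,\}
\ \cup\ \{\,A\sqsubseteq\bigsqcap S\mid S\in\calS\,\}.
\]
The tautology $D\sqsubseteq D$ only places $D$ in the signature. All
countermodels below have a single element, so we describe them by saying
which names are true.

\emph{The fact.} A set $\calJ\subseteq\calK$ entails $P$ if it contains
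$A(x)$ and $\bigsqcap U\sqsubseteq C$, and the sets $S$ whose axioms lie in
$\calJ$ cover $U$. Otherwise there is a countermodel: if $A(x)\notin\calJ$,
make all names false, and if $A(x)\in\calJ$, make exactly $A$ and the covered
elements true. So the justifications $\calJ_P$ correspond to the
subset-minimal covers $\calS'\subseteq\calS$, and $|\calJ_P|=|\calS'|+2$.

\emph{The foil.} The signature has no roles and only the individual $x$.
Making every name except $D$ true thus satisfies $\calK$ and all assertions
that do not mention $D$. Hence $\calK\not\models Q$, and every hypothesis
contains an assertion $h$ with $D$ as a conjunct. Since $h$ entails $Q$ on
its own, minimality gives $\calH=\calJ_Q=\{h\}$. The choice $h=Q$ is
admissible.

The only assertion in $\calJ_P$ is $A(x)$, and $\calJ_Q$ contains no GCI, so
the two sets are disjoint and separated. By~\eqref{eq:sep}, their CE has size
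and divergence $|\calS'|+3$. Therefore, under either measure, there is a CE
of value at most $k+3$ if and only if at most $k$ members of $\calS$
cover~$U$. \qed
\end{proof}

The hardness argument applies unchanged when hypotheses are unrestricted.

\begin{remark}\label{rem:gap}
The deletion tests are needed. The procedure in~\cite{MSNT26} checks only
entailment and the size of the resulting triple, but enlarging two sets can
shrink their differences. On the KB above, it may guess all of $\calK$ both
for the fact and for the true part of the foil, together with the hypothesis
$\{Q\}$. Each of the two differences then has at most one axiom, so the
procedure accepts for $n=3$. However, every CE has size at least~$4$.
\end{remark}

\subsection{Unrestricted Hypotheses}\label{sec:unbounded}

We now show that the length bound in Theorem~\ref{thm:main} cannot be removed
unless $\NP=\PSPACE$. The reason is that a single complex assertion can spell
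out an arbitrarily long word while counting as one axiom.

\begin{proposition}\label{prop:pspace}
If hypotheses may contain arbitrary $\EL$ concepts over the signature of
$\calK$, then both problems of Theorem~\ref{thm:main} are $\PSPACE$-hard,
even for $n=3$.
\end{proposition}

\begin{proof}
It is $\PSPACE$-complete to decide whether a nondeterministic finite
automaton $N$ rejects some word over its alphabet $\Sigma$~\cite{MS72}. We
may assume that $N$ has no $\varepsilon$-moves and a single initial state
$q_0$, which is final, since otherwise the empty word is rejected. Add a
non-final state $z$, with a transition to $z$ on every letter from every
state, including $z$. The language is unchanged, and every nonempty word now
has a run from $q_0$ to~$z$.

\smallskip\noindent\textbf{Construction:}
Regard states as concept names and letters as role names, and let $E,C,D$ be
fresh concept names. Let $\tau_0$ be $E\sqsubseteq z$, and let
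$\tau_1,\dots,\tau_m$ list without repetition the GCIs
\[
E\sqsubseteq q\quad(q\text{ final}),\qquad\qquad
\exists\sigma.q'\sqsubseteq q\quad(q\xrightarrow{\sigma}q'\text{ a transition}).
\]
Write $\tau_i$ as $L_i\sqsubseteq B_i$. With fresh roles $r_0,\dots,r_m$, let
$\beta$ be the assertion $(\bigsqcap_{i=0}^m\exists r_i.L_i)(x)$ and let
\[\textstyle
\gamma_P=\big(\bigsqcap_{i=0}^m\exists r_i.B_i\sqsubseteq C\big),\qquad
\gamma_Q=\big(q_0\sqcap\bigsqcap_{i=1}^m\exists r_i.B_i\sqsubseteq D\big).
\]
Put $\calM=\{\beta,\tau_0,\dots,\tau_m\}$,
$\calK=\calM\cup\{\gamma_P,\gamma_Q\}$, $P=C(x)$ and $Q=D(x)$.

Let $\calJ$ consist of axioms of $\calK$ and assertions over its signature.
Unfold the concept assertions of $\calJ$ into trees that share only the root
$x$, and add a loop at $x$ for each role assertion. Call the resulting node
labels \emph{asserted}. Then apply the GCIs of $\calJ$ exhaustively. This
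only adds labels, since all right-hand sides are names. The outcome is a
model of $\calJ$ that maps homomorphically into every model of $\calJ$, so it
satisfies exactly those concept assertions about $x$ that $\calJ$ entails.
We read off two facts.
\begin{enumerate}
\item[(a)] If no assertion of $\calJ$ other than $\beta$ mentions $r_i$, then
$\calJ\models(\exists r_i.B_i)(x)$ if and only if $\beta,\tau_i\in\calJ$.
Indeed, the only possible $r_i$-successor of $x$ is the root of the tree for
$L_i$, and the GCIs applicable there are those with left-hand side~$L_i$.
\item[(b)] If $\tau_1,\dots,\tau_m\in\calJ$, then $\calJ\models q_0(x)$ if
and only if some $w\in\Sigma^*$ labels both a path from $x$ to a node $v$ and
a run from $q_0$ to a state $q$, where either $q$ is asserted at $v$, or $E$
is asserted at $v$ and $(E\sqsubseteq q)\in\calJ$. Indeed, $E$ is never
derived, and each use of a transition axiom extends such a path and run
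backwards by one letter.
\end{enumerate}
By (a), the only justification for $P$ is $\calJ_P=\calM\cup\{\gamma_P\}$.
By (b), $\calK\not\models q_0(x)$, so $\calK\not\models Q$. No justification
$\calJ_Q$ contains $\gamma_P$, because $C$ occurs on no left-hand side.
Moreover, $\gamma_P$ is the only axiom of $\calJ_P$ that mentions $C$ or $D$,
and its left-hand side differs from that of $\gamma_Q$. Hence $\calJ_P$ and
$\calJ_Q$ are always separated. By~\eqref{eq:sep}, it remains to show that
$N$ rejects a word if and only if
$|\calJ_P\mathbin{\triangle}\calJ_Q|\le3$ for some~$\calJ_Q$.

\smallskip\noindent\textbf{Correctness:}
Suppose that $N$ rejects $w=\sigma_1\cdots\sigma_\ell$, so $\ell\ge1$. Let
$h=(\exists\sigma_1.\cdots\exists\sigma_\ell.E)(x)$ and
$\calJ_Q=\calM\cup\{\gamma_Q,h\}$. Then $\calJ_Q\models Q$ by (a) and (b),
using the run to $z$. As $\calK\not\models Q$, the set $\{h\}$ is a
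hypothesis and $h$ cannot be deleted from $\calJ_Q$. Neither can $\gamma_Q$,
the only source of $D$. By (a), none of $\beta,\tau_1,\dots,\tau_m$ can be
deleted. By (b), $\tau_0$ cannot be deleted, since $w$ is rejected. So
$\calJ_Q$ is a justification, and
$\calJ_P\mathbin{\triangle}\calJ_Q=\{\gamma_P,\gamma_Q,h\}$.

Conversely, let $|\calJ_P\mathbin{\triangle}\calJ_Q|\le3$. If $D$ were
asserted at $x$, then $\calJ_Q$ would consist of one assertion outside
$\calK$, and the symmetric difference would have $m+4$ elements. So $D$ is
derived at $x$, which gives $\gamma_Q\in\calJ_Q$ and
$\calJ_Q\models q_0(x)$. The symmetric difference contains $\gamma_P$,
$\gamma_Q$ and an assertion outside $\calK$, and thus nothing else. Hence
$\calM\subseteq\calJ_Q$. By minimality, $\calJ_Q\setminus\{\tau_0\}$ does not
entail $Q$. Since it contains $\gamma_Q,\beta,\tau_1,\dots,\tau_m$, it does
not entail $q_0(x)$ either. The witness that (b) provides for $\calJ_Q$ must
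therefore use $\tau_0$, so its word $w$ leads from $x$ to a node where $E$ is
asserted. If $N$ accepted $w$, the same path would yield $q_0(x)$ without
$\tau_0$. Thus $N$ rejects~$w$. \qed
\end{proof}

\section{Concluding Remarks}\label{sec:conclusion}

For hypotheses from a bounded class, the $\NP$-completeness of deciding
whether a small CE exists in $\EL$ rests on two observations. The definition
of a CE can be checked by single deletions, and a CE against an unrelated
foil can encode a set cover. Neither observation depends on whether size or
divergence is measured.

\smallskip\noindent\textit{Future Work.}
For unrestricted hypotheses we have proved only a $\PSPACE$ lower bound, and
we leave the exact complexity open. Since $\EL$ concepts describe trees
rather than words, tree automata are a natural tool to try.

\end{document}
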